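# What Gradient Coverage Certifies: The Exact Fisher–Coverage Relationship for Information-Aware Bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

A creator who pays to promote content also buys training data for the recommender. Liu et al. (2026) score such data by *gradient coverage*, and their main theorem bounds the model's I-optimal uncertainty in terms of that score. We replace their bound with the best possible one. The new bound needs no lower bound on gradient norms, is never larger than theirs, and can be smaller by an unbounded factor. Three-dimensional instances attain it up to the contribution of one validation point. Using leverage scores, we extend it to an asymptotically exact trade-off among coverage, dimension, and the number of validation points that one impression serves. We then fix an arbitrary validation set and find the exact coverage threshold above which uncertainty stays bounded without regularization. For wide kernels and a capacitated form of coverage, we determine the worst-case uncertainty on every validation set up to absolute constants. For normalized isotropic gradients in dimension $d$, capacitated coverage a fixed relative margin above the threshold certifies a $(1+O(d^{-1/2}))$-optimal design. At the threshold it certifies no bounded ratio.

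## 1 Introduction

Paid promotion determines which users see a new post, and therefore which labels the platform's click model receives. Liu et al. (2026) propose that an auto-bidder should value impressions partly for this information. The natural measure is the I-optimality criterion $G(S)$ of the set $S$ of won impressions, but it involves an inverse Fisher matrix. They bid instead on a submodular surrogate $U(S)$, which measures how well the won gradients cover $k$ validation gradients. Their Theorem 1, the *Regularized Fisher-Coverage Relationship*, justifies this substitution by bounding $G$ with a decreasing function of $U$.

That guarantee leaves three difficulties. First, it can be almost trivial at perfect coverage. If gradient norms vary by a factor of two, it certifies the removal of at most $1/16$ of the trivial bound on uncertainty.

Second, its proof keeps only the nearest won impression for each validation point. Such an argument cannot see that many impressions jointly determine the same few parameters.

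Finally, it makes no comparison with the best design of the same size. It therefore does not say whether high coverage makes $S$ nearly I-optimal.

We address the first difficulty by solving the underlying two-vector extremal problem exactly. For the second, we summarize all the other impressions by the leverage score of the covering impression. For the third, we show that sufficient coverage acts as additional regularization.

Our contributions are the following.

- **Exact trade-off.** We prove $G\le k\Phi$ for an explicit function $\Phi$ of coverage and load (Theorem 1), and give matching instances (Theorem 2).
- **Closed form.** We give a formula within a factor of three of $\Phi$ (Corollary 1). It is affine in the coverage deficit $k-U$, whereas the earlier bound grows at least as its square root.
- **Every validation set.** We prove a bound adapted to the given validation gradients, together with a lower bound on those same gradients (Theorem 3).
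- **Near-optimal design.** For isotropic gradients we find the sharp threshold at which coverage begins to certify near I-optimality (Corollary 2).

## 2 Preliminaries

### 2.1 Gradient Coverage in Content Promotion

**System Model.** We identify each sample with its loss gradient at a fixed anchor parameter. The validation set $\mathcal V$ is a multiset of $k$ vectors in $\mathbb R^d$. The won impressions form a finite nonempty multiset $S\subset\mathbb R^d$. For $L>0$ and $0\le m\le L$, we assume
$$\|x\|\le L\quad(x\in\mathcal V),\qquad \|z\|\ge m\quad(z\in S).$$
Liu et al. also require $m>0$ and $\|z\|\le L$. Our upper bounds need neither condition, and all our extremal instances satisfy $\|z\|\le L$.

Fix $\gamma,\lambda>0$ and write
$$A=\sum_{z\in S}zz^\top,\qquad \mathcal I=\gamma I+A,\qquad J=\sum_{x\in\mathcal V}xx^\top,\qquad K(x,z)=e^{-\lambda\|x-z\|^2}.$$
The uncertainty and the coverage are
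$$G(S)=\sum_{x\in\mathcal V}x^\top\mathcal I^{-1}x,\qquad U(S)=\sum_{x\in\mathcal V}\max_{z\in S}K(x,z).$$
We abbreviate $\kappa=L^2/\gamma$, $\alpha=\lambda L^2$, and $a=\alpha/(1-e^{-\alpha})$. The trivial bound is $G\le k\kappa$.

**Problem Formulation.** Theorem 1 of Liu et al. states that $G(S)\le k\Lambda_\tau(U(S)/k)$ for every $\tau\in(0,2m^2]$, where
$$\Lambda_\tau(u)=\kappa-\frac{(2m^2-\tau)^2}{4\gamma(\gamma+L^2)}\cdot\frac{u-e^{-\lambda\tau}}{1-e^{-\lambda\tau}}.\tag{1}$$
We ask for the largest uncertainty compatible with a given coverage, first over all validation sets and then for each one.

### 2.2 Tools from Experimental Design

We use three standard facts. The first is the ridge identity behind transductive experimental design (Yu et al., 2006):
$$x^\top\mathcal I^{-1}x=\min_{w\in\mathbb R^S}\Big\{\|w\|^2+\frac1\gamma\Big\|x-\sum_{z\in S}w_zz\Big\|^2\Big\}.\tag{2}$$

Second, the *leverage scores* $\ell_z=z^\top A^+z$, where $A^+$ is the pseudoinverse, are the diagonal entries of an orthogonal projection (Hoaglin and Welsch, 1978). They satisfy
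$$0\le\ell_z\le1,\qquad \sum_{z\in S}\ell_z=\operatorname{rank}A.\tag{3}$$

Third, for all integers $n\ge r\ge1$ there is a *unit-norm tight frame*, meaning unit vectors $h_1,\dots,h_n\in\mathbb R^r$ with $\sum_ih_ih_i^\top=(n/r)I$ (Benedetto and Fickus, 2003).

## 3 Methods

This section defines the quantities in our bounds. We introduce load (Sec. 3.1), the trade-off function (Sec. 3.2), and the statistics of a fixed validation set (Sec. 3.3).

### 3.1 Coverage with Bounded Load

For $c>0$, a *plan of load $c$* is a nonnegative array $\pi$ with $\sum_z\pi_{xz}\le1$ for each $x$ and $\sum_x\pi_{xz}\le c$ for each $z$. Define
$$U_c(S)=\max_\pi\sum_{x,z}\pi_{xz}K(x,z)\le U(S).$$

The original surrogate is a special case. Assign each validation point to a nearest member of $S$, and let $c(S)\le k$ be the largest number assigned to one member. Then $U_c(S)=U(S)$ for all $c\ge c(S)$. A bidder can track $c(S)$ while updating its running maxima.

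Smaller loads reward repeated coverage. For $c=k/n$ with $n$ a positive integer, $U_c$ is a partial transport objective. It is monotone, and it is submodular by Lemma 2 of Kawano et al. (2021).

### 3.2 The Fisher–Coverage Frontier

For $(u,\ell)\in[0,1]^2$, put $\delta=\lambda^{-1}\ln(1/u)\in[0,\infty]$ and
$$B=\max\big\{m^2,\ (L-\sqrt\delta)_+^2,\ L^2-\delta-2\gamma\ell\big\},\qquad p=\tfrac12(L^2+B-\delta)_+.$$
Define
$$\varphi(u,\ell)=\frac1\gamma\Big(L^2-\frac{p^2}{\gamma\ell+B}\Big),$$
where the inner fraction is zero if $p=0$. This is the worst-case uncertainty of a point covered with similarity $u$ by an impression of leverage $\ell$.

The *frontier* is the largest mixture of three such values:
$$\Phi(u,\rho)=\max\Big\{\sum_{j=1}^3w_j\varphi(u_j,\ell_j):\ \sum_jw_ju_j\ge u,\ \ \sum_jw_j\ell_j\le\rho\Big\}.\tag{4}$$
Here $(u,\rho)\in[0,1]^2$, $w$ ranges over probability vectors, and $(u_j,\ell_j)\in[0,1]^2$. The function $\Phi$ depends only on $L,m,\gamma,\lambda$.

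### 3.3 Statistics of the Validation Set

Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $J$. For a fixed load $c$, set
$$G_*=\operatorname{tr}\big(J(\gamma I+J/c)^{-1}\big)=c\sum_i\frac{\sigma_i}{c\gamma+\sigma_i},\qquad \omega=\frac{\sigma_1}{c\gamma+\sigma_1}<1.$$
Thus $G_*$ is $c$ times the effective dimension of the validation set. The *critical deficit* and the *effective ridge* are
$$D_0=\min_{\|v\|=1}\sum_{x\in\mathcal V}\big(1-e^{-\lambda\langle v,x\rangle^2}\big),\qquad \Gamma(D)=\gamma+\frac{(\sqrt{D_0}-\sqrt D)_+^2}{\lambda c}.$$
Geometrically, $k-D_0$ is the largest coverage attainable by gradients that all lie in one hyperplane through the origin.

## 4 Theoretical Analysis

We first give the improved relationship (Sec. 4.1) and show that it is optimal (Sec. 4.2). We then adapt it to a fixed validation set (Sec. 4.3) and compare with the best design (Sec. 4.4).

### 4.1 Surrogate Relation

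**Theorem 1 (Sharp Fisher–Coverage Relationship).** *Let $r=\operatorname{rank}A\le d$. For every $c>0$,*
$$G(S)\le k\,\Phi\Big(\frac{U_c(S)}k,\ \min\Big\{1,\frac{cr}k\Big\}\Big).$$
*In particular, $G(S)\le k\,\Phi(U(S)/k,1)$.*

Appendix A.2 contains the proof. The idea is that leverage scores sum to $r$, so few validation points can depend on impressions of high leverage.

**Corollary 1 (Closed Form and Comparison).** *Let*
$$\bar\Phi(u,\rho)=\min\Big\{\kappa,\ \rho+\kappa\,\frac{1-u}{1-e^{-\alpha}}\Big\}.$$
*Then $\bar\Phi/3\le\Phi\le\bar\Phi$. Moreover, for $m>0$ and every $\tau\in(0,2m^2]$,*
$$\Phi(u,\rho)\le\Lambda_\tau(u),\qquad \Lambda_\tau(u)\ge\kappa\max\Big\{1-\frac{m^4}{L^4},\ \min\Big\{1,\sqrt{\frac{1-u}{2\alpha}}\Big\}\Big\}.\tag{5}$$

See Appendix A.3 for the proof. Taking $c=c(S)$ gives a simple guarantee for the unmodified surrogate:
$$G(S)\le\min\{k,\ c(S)\,r\}+\frac{L^2}{\gamma}\cdot\frac{k-U(S)}{1-e^{-\lambda L^2}}.\tag{6}$$
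At full coverage, (6) does not depend on $\gamma$, while (1) diverges as $\gamma\to0$ whenever $m<L$. Since $\bar\Phi$ does not involve $m$, a lower bound on gradient norms can improve the frontier by at most a factor of three.

**Remark 1 (Missing labels).** Under log loss, the gradients for the two possible labels are parallel. If $\hat z$ is the shorter one, the true gradient $z$ satisfies $zz^\top\succeq\hat z\hat z^\top$. Hence our upper bounds, computed from the shorter-gradient proxies of Liu et al., remain valid for the true Fisher matrix whichever labels arrive.

### 4.2 Optimality of the Frontier

**Theorem 2 (Matching Instances).** *Fix any $L,m,\gamma,\lambda$ and $u\in[0,1]$. The following instances exist, with $\|x\|=L$ and $m\le\|z\|\le L$.*

*(a) For every $k$, an instance in $\mathbb R^3$ with $U(S)\ge ku$ and*
$$G(S)\ge k\Phi(u,1)-\kappa.$$

*(b) For all integers $n,c\ge1$ and $d\ge6$, an instance in $\mathbb R^d$ with $|S|=n$, $k=cn$, $U_c(S)\ge ku$, and*
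$$G(S)\ge\Big(1-\frac5d\Big)k\,\Phi\Big(u,\min\Big\{1,\frac{cd}k\Big\}\Big)-2c\kappa.$$

Appendix A.4 gives the constructions. By (a), no guarantee in terms of a lower bound on $U$ and the parameters of (1) can improve on Theorem 1 by more than $\kappa$, whatever the value of $k$. In (b), the gap per validation point is at most $\kappa(5/d+2/n)$. The two-variable frontier is therefore exact as $n$ and $d$ grow in proportion.

### 4.3 Guarantees for a Fixed Validation Set

The bidder knows its validation set, so it can ask for a bound specific to that set.

**Theorem 3 (Instance-Wise Relationship).** *Fix any validation set and $c>0$, and take $m=0$.*

*(a) If $k-U_c(S)\le D$, then $\mathcal I\succeq\Gamma(D)I$ and*
$$\sqrt{G(S)}\le\sqrt{G_*}+\omega\sqrt{\frac{aD}{\lambda\,\Gamma(D)}}.$$

*(b) Some $S$ of size $k\lceil1/c\rceil$ has $k-U_c(S)\le D_0$ and $G(S)\ge\sigma_d/\gamma$.*

*(c) Suppose that $\lambda L^2\le1$ and $1/c$ is an integer. For every $D\ge0$,*
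$$\frac{H(D)}5\le\sup_{S:\ k-U_c(S)\le D}G(S)\le4H(D),\qquad H(D)=G_*+\frac{\min\{D/\lambda,\operatorname{tr}J\}}{\Gamma(D)}.$$

The argument appears in Appendix A.5. Parts (a) and (b) hold for every bandwidth and load, and so include $U=U_k$. When $J$ is nonsingular they locate an exact threshold: as $\gamma\to0$, the worst-case uncertainty at deficit at most $D$ stays bounded if and only if $D<D_0$.

### 4.4 Approximation of the I-Optimal Design

Let $\mathrm{OPT}_n$ be the minimum of $G$ over all multisets of $n$ vectors of norm at most $L$. This benchmark may use gradients that never appear in the auction.

**Corollary 2 (Sharp Threshold for Near-Optimality).** *Suppose $J=(kL^2/d)I$, and take $m=0$ and $c=k/n$. Then $D_0\ge(1-e^{-\alpha})k/d$. If $k-U_c(S)\le\varepsilon^2D_0$ with $0\le\varepsilon<1$, then*
$$G(S)\le\Big(1+\frac{\varepsilon}{1-\varepsilon}\sqrt{\frac ad}\Big)^2\mathrm{OPT}_n.$$
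*If $k$ divides $n$, some $S$ of size $n$ has $k-U_c(S)\le D_0$ and $G(S)\ge(n\kappa/d^2)\,\mathrm{OPT}_n$.*

We derive this in Appendix A.6. For fixed $\alpha$ and $\varepsilon<1$, the ratio is $1+O(d^{-1/2})$, uniformly in $n$ and $\gamma$. At $\varepsilon=1$ it is unbounded.

## 5 Evaluation

We illustrate the improvement by evaluating formulas and report no auction experiments. Take $L=\lambda=1$ and $\gamma=0.01$, so that the trivial bound on $G/k$ is $100$. The entries for (1) come from (5) and hold for every $\tau$. The entries for Theorem 1 come from $\bar\Phi$ and hold for every $m$.

| $U/k$ | Bound (1), $m=1/2$ | Bound (1), $m=1$ | Theorem 1, any load | Theorem 1, $c(S)r/k=0.01$ |
|---|---|---|---|---|
| $0.99$ | $\ge93.75$ | $\ge7.07$ | $\le2.59$ | $\le1.60$ |
| $0.999$ | $\ge93.75$ | $\ge2.23$ | $\le1.16$ | $\le0.17$ |

For unit-norm gradients, a bound that keeps only the nearest impression is at least $1/(1+\gamma)>0.99$, even at perfect coverage. The last entry shows that the leverage argument goes below this floor.

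## 6 Related Work

### 6.1 Geometric Bounds on Prediction Variance

The closest result is Theorem 1 of Liu et al. (2026), from which we take the problem and the definitions of $G$ and $U$. Their proof applies the bound $m$ to validation gradients as well, although the statement assumes it only on $S$. Corollary 1 shows that the statement is nevertheless correct.

Bounding posterior variance through the nearest observation goes back at least to Williams and Vivarelli (2000). Lederer et al. (2019) use all observations in a ball, and Kim et al. (2026) give fill-distance bounds for smooth kernels. These bounds improve as observations accumulate near each test point. Theorem 1 also benefits from distant impressions, through leverage, and needs only average kernel coverage.

### 6.2 Transport-Based Data Selection

Partial transport as a submodular selection objective was studied by Kawano et al. (2021), and more recently by Chanda et al. (2026). Feng et al. (2024) select data by transport between gradient features. We claim no novelty for the objective $U_c$. Our contribution is its sharp relation to Fisher uncertainty.

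Comparing second moments through a coupling, as we do in Theorem 3(a), follows Gelbrich (1990). Nguyen et al. (2023) study worst-case estimation over Wasserstein balls, where the signal and noise laws are uncertain. Here it is the design that varies.

### 6.3 Optimal Experimental Design

Pukelsheim (2006) covers the classical criteria, and Allen-Zhu et al. (2021) compute near-optimal designs from a known pool using matrix methods. Our results certify a set that has already been acquired, by any procedure. The reduction to finitely many atoms in (4) is the usual geometric method for moment problems (Kemperman, 1968).

## 7 Conclusion

We determined how much Fisher uncertainty a given gradient coverage permits, and found the coverage threshold above which regularization is unnecessary. These are deterministic certificates. They do not assert that a given budget or impression stream allows high coverage, and they make no claim about auction regret. It remains open to extend Theorem 3(c), with absolute constants, to narrow kernels and arbitrary loads.

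## Appendix A: Deferred Proofs

Since $1-e^{-\lambda\delta}$ is increasing and concave in $\delta$, we have
$$\min\{\delta,L^2\}\le\frac{L^2}{1-e^{-\alpha}}(1-e^{-\lambda\delta})=\frac a\lambda(1-e^{-\lambda\delta})\qquad(\delta\ge0).\tag{7}$$

### A.1 Two Lemmas

**Lemma 1 (One Pair).** *Fix $(u,\ell)$, with $\delta,B,p$ as in Section 3.2.*

*(i) If $\|x\|\le L$, $\|z\|\ge m$ and $\|x-z\|^2\le\delta$, then*
$$\min_{t\in\mathbb R}\big\{\ell t^2+\|x-tz\|^2/\gamma\big\}\le\varphi(u,\ell).$$

*(ii) Let $h,e$ be orthonormal. Put $b=p/\sqrt B$, or $b=0$ if $p=0$. Then*
$$z=\sqrt B\,h,\qquad x=bh+\sqrt{L^2-b^2}\,e\tag{8}$$
*satisfy the hypotheses of (i) and give equality there. Also $\|z\|\le L$.*

*(iii) The function $\varphi$ is continuous, and $0\le\varphi(u,\ell)\le\min\{\kappa,\ell+\delta/\gamma\}$.*

*Proof.* Write $s=\gamma\ell$. The definition of $B$ gives $m^2\le B\le L^2$ and $0\le L-\sqrt B\le\sqrt\delta$. Squaring the last inequality yields $p\le L\sqrt B$. The inequality $B\ge L^2-\delta-2s$ yields $p\le s+B$.

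(i) If $p=0$, take $t=0$. Otherwise $B>0$, and we take $t=p/(s+B)\in(0,1]$. Since $2p=L^2+B-\delta$,
$$\gamma\varphi=L^2-2tp+t^2(s+B)=st^2+(1-t)L^2+t\delta-t(1-t)B.$$
It therefore suffices to show
$$\|x-tz\|^2\le(1-t)L^2+t\delta-t(1-t)B.\tag{9}$$

*Case 1: $B=m^2$.* Inequality (9) follows from the identity
$$\|x-tz\|^2=(1-t)\|x\|^2+t\|x-z\|^2-t(1-t)\|z\|^2.$$

*Case 2: $B=(L-\sqrt\delta)_+^2$.* Since $B>0$, we have $B=(L-\sqrt\delta)^2$. The right side of (9) then equals $((1-t)L+t\sqrt\delta)^2$. Apply the triangle inequality to $x-tz=(1-t)x+t(x-z)$.

*Case 3: $B=L^2-\delta-2s$.* Here $t=1$, and (9) is the hypothesis $\|x-z\|^2\le\delta$.

(ii) The vectors are well defined because $p\le L\sqrt B$. They satisfy $\|x\|=L$, $\|z\|^2=B$, $\langle x,z\rangle=p$, and $\|x-z\|^2=L^2+B-2p\le\delta$. The minimum over $t$ of $L^2-2tp+t^2(s+B)$ is $\gamma\varphi$.

(iii) By (ii), $\varphi$ is the minimum of a nonnegative expression. Evaluating it at $t=0$ and $t=1$ gives the bounds. The functions $B$ and $p$ are continuous in $(u,\ell)$, including at $u=0$, because they are constant for $\delta\ge2L^2$. Finally, $p^2/(s+B)$ is continuous where $p>0$ and always lies in $[0,p]$, so it is continuous everywhere. ∎

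In particular, the maximum in (4) is attained.

**Lemma 2 (Mixtures).** *The value of (4) is unchanged if any finite number of atoms is allowed. For $\rho=1$, two atoms suffice. If $\theta,\rho,\rho'\in[0,1]$ and $\rho'\ge\theta\rho$, then $\Phi(u,\rho')\ge\theta\,\Phi(u,\rho)$.*

*Proof.* For fixed atoms, optimizing the weights is a linear program with three constraints besides nonnegativity. An optimal vertex has at most three positive weights. When $\rho=1$, one constraint is redundant, so two suffice.

For the last claim, give weight $\theta$ to an optimal mixture for $\Phi(u,\rho)$ and weight $1-\theta$ to the atom $(1,0)$. The result is feasible for $(u,\rho')$, and $\varphi\ge0$. ∎

### A.2 Proof of Theorem 1

**Step 1: Represent one impression using all the others.** Fix $x\in\mathcal V$, $z\in S$ and $t\in\mathbb R$. In (2), choose $w_y=t\,y^\top A^+z$ for $y\in S$. Since $z$ lies in the range of $A$,
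$$\sum_yw_yy=tAA^+z=tz,\qquad \|w\|^2=t^2z^\top A^+AA^+z=t^2\ell_z.$$
Lemma 1(i) now gives
$$x^\top\mathcal I^{-1}x\le\min_t\big\{\ell_zt^2+\|x-tz\|^2/\gamma\big\}\le\varphi(K(x,z),\ell_z).\tag{10}$$
We also have $x^\top\mathcal I^{-1}x\le\kappa=\varphi(0,0)$.

**Step 2: Average over a plan.** Let $\pi$ attain $U_c(S)$. Give weight $\pi_{xz}/k$ to the atom $(K(x,z),\ell_z)$, and give the remaining weight to $(0,0)$. By Step 1, $G(S)/k$ is at most the mean of $\varphi$ under this mixture.

The mean of the first coordinate is $U_c(S)/k$. By (3), the mean of the second is at most $1$, and it also satisfies
$$\frac1k\sum_z\ell_z\sum_x\pi_{xz}\le\frac{cr}k.$$
Lemma 2 proves the bound. For the final assertion, take $c=k$ and use that $\Phi$ is nondecreasing in $\rho$. ∎

### A.3 Proof of Corollary 1

**Upper bound on $\Phi$.** Lemma 1(iii) and (7) give $\varphi\le\kappa$ and
$$\varphi(u,\ell)\le\ell+\frac{\min\{\delta,L^2\}}\gamma\le\ell+\kappa\frac{1-u}{1-e^{-\alpha}}.$$
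Averaging in (4) yields $\Phi\le\bar\Phi$.

**Lower bound on $\Phi$.** Substitution gives $\varphi(e^{-2\alpha},\rho)=\kappa$ and $\varphi(1,\rho)=\kappa\rho/(\kappa+\rho)$. If $u\le e^{-2\alpha}$, the first atom shows that $\Phi=\kappa$.

Otherwise, mix the two atoms with weights $\theta=(1-u)/(1-e^{-2\alpha})$ and $1-\theta$. With $y=\rho+\theta\kappa$, this gives
$$\Phi(u,\rho)\ge\frac{\kappa y}{\kappa+\rho}\ge\frac{\kappa y}{\kappa+y}.$$
Since $1-e^{-2\alpha}\le2(1-e^{-\alpha})$, we have $y\ge\bar\Phi/2$. Also $\kappa\ge\bar\Phi$. The last fraction is nondecreasing in both $\kappa$ and $y$, so it is at least $\bar\Phi/3$.

**Comparison with (1).** We first show $\varphi(u,\ell)\le\Lambda_\tau(u)$. If $u\le e^{-\lambda\tau}$, then $\Lambda_\tau(u)\ge\kappa\ge\varphi$. Otherwise $\delta<\tau$, so $2p\ge2m^2-\tau\ge0$. Together with $\gamma\ell+B\le\gamma+L^2$, this gives
$$\varphi(u,\ell)\le\Lambda_\tau(1)\le\Lambda_\tau(u).$$
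Since $\Lambda_\tau$ is affine and nonincreasing, averaging gives $\Phi\le\Lambda_\tau$.

For the second part of (5), write $\Lambda_\tau(u)=\kappa(1-\xi\zeta)$, where
$$\xi=\frac{(2m^2-\tau)^2}{4L^2(\gamma+L^2)}\le\min\Big\{\frac{m^4}{L^4},\,1-\frac\tau{2L^2}\Big\},\qquad \zeta=1-\frac{1-u}{1-e^{-\lambda\tau}}\le1-\frac{1-u}{\lambda\tau}.$$
If $\zeta\le0$, then $\Lambda_\tau\ge\kappa$. Otherwise $\xi,\zeta\in[0,1]$, and
$$1-\xi\zeta\ge\max\Big\{1-\frac{m^4}{L^4},\ \frac\tau{2L^2},\ \frac{1-u}{\lambda\tau}\Big\}.$$
The last two entries have geometric mean $\sqrt{(1-u)/(2\alpha)}$. ∎

### A.4 Proof of Theorem 2

**Step 1: Build one block.** Reserve a unit vector $e$, to which every selected gradient will be orthogonal. Fix an atom $(u_j,\ell_j)$ with associated values $B,p,b$. Let $n_j\ge r_j\ge1$ be integers with $r_j/n_j\ge\ell_j$.

Take a unit-norm tight frame of $n_j$ vectors in an $r_j$-dimensional subspace of $e^\perp$. For each frame vector $h$, form the pair (8) and put $z$ in $S$. Different blocks use mutually orthogonal subspaces.

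Then $\mathcal I$ acts as multiplication by $\gamma+Bn_j/r_j$ on this block, and $\mathcal Ie=\gamma e$. Each pair satisfies $K(x,z)\ge u_j$. If $p>0$, then
$$x^\top\mathcal I^{-1}x=\frac{b^2}{\gamma+Bn_j/r_j}+\frac{L^2-b^2}\gamma=\frac1\gamma\Big(L^2-\frac{p^2}{\gamma r_j/n_j+B}\Big)\ge\varphi(u_j,\ell_j).\tag{11}$$
If $p=0$, then $x=Le$, and both ends of (11) equal $\kappa$.

**Step 2: Part (a).** Take an optimal two-atom mixture for $\Phi(u,1)$, ordered so that $u_1\ge u_2$. Use two blocks with $n_j=r_j=1$. Together with $e$ they fit in $\mathbb R^3$.

Let $\mathcal V$ contain $\lceil kw_1\rceil$ copies of the first block's vector $x$, and fill the remaining places with the second block's. Rounding moves at most one unit of weight, toward the better covered atom. Thus $U\ge ku$. Since $0\le\varphi\le\kappa$, (11) gives $G\ge k\Phi(u,1)-\kappa$.

**Step 3: Part (b).** Let $\rho'=\min\{1,(d-5)/n\}$, and take an optimal mixture for $\Phi(u,\rho')$. Set $n_j=\lfloor nw_j\rfloor$ for $j=1,2,3$. The remainder $n_0=n-n_1-n_2-n_3$ is at most $2$.

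For each of these atoms with $n_j\ge1$, build a block with $r_j=\max\{1,\lceil n_j\ell_j\rceil\}\le n_j$. The blocks use at most $n\rho'+3\le d-2$ dimensions. This leaves room for $e$ and one further orthogonal unit vector $e'$. Add $n_0$ pairs $x=z=Le'$.

There are now $n$ pairs. Put each $z$ in $S$ once and each $x$ in $\mathcal V$ exactly $c$ times. Assigning every $x$ to its own $z$ is a plan of load $c$, so
$$U_c(S)\ge c\Big(\sum_{j=1}^3n_ju_j+n_0\Big)\ge cn\sum_{j=1}^3w_ju_j\ge ku.$$
By (11),
$$G(S)\ge c\sum_{j=1}^3n_j\varphi(u_j,\ell_j)\ge k\Phi(u,\rho')-2c\kappa.$$
Finally, $\rho'\ge(1-5/d)\min\{1,d/n\}$ and $d/n=cd/k$. Lemma 2 completes the proof. ∎

### A.5 Proof of Theorem 3

Write $\Gamma=\Gamma(D)$ and $f(t)=1-e^{-\lambda t^2}\le\lambda t^2$. On $(0,\infty)$, the function $\sqrt{f(t)}$ is increasing and $\sqrt{f(t)}/t$ is decreasing. Since $f$ is even, it follows that
$$\sqrt{f(s+t)}\le\sqrt{f(s)}+\sqrt{f(t)}\qquad(s,t\in\mathbb R).\tag{12}$$

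**Step 1: Coverage supplies a ridge.** Let $\pi$ attain $U_c(S)$. Send the unassigned mass of each $x$ to a dummy impression whose vector is $0$ and whose similarity $K$ is defined to be $0$. Sums over pairs below include the dummy. Every row of $\pi$ now sums to one, and $\sum\pi_{xz}(1-K(x,z))\le D$.

For a unit vector $v$, every pair satisfies $f(\langle v,x-z\rangle)\le1-K(x,z)$. By (12) and Minkowski's inequality,
$$\sqrt{D_0}\le\Big(\sum\pi_{xz}f(\langle v,x\rangle)\Big)^{1/2}\le\Big(\sum\pi_{xz}f(\langle v,z\rangle)\Big)^{1/2}+\sqrt D\le\sqrt{\lambda c\,v^\top Av}+\sqrt D.$$
Hence $\mathcal I\succeq\Gamma I$.

**Step 2: Discard distant matches.** Form matrices $X,Z$ with one column per pair. The columns are, respectively,
$$\sqrt{\pi_{xz}}\,x\qquad\text{and}\qquad\sqrt{\pi_{xz}}\,z\,\mathbf 1\{\|x-z\|\le L\}.$$
Then $XX^\top=J$ and $ZZ^\top\preceq cA$.

Each column of $E=X-Z$ has squared norm at most $\pi_{xz}\min\{\|x-z\|^2,L^2\}$. By (7), this is at most $\pi_{xz}(a/\lambda)(1-K(x,z))$, including for the dummy. Thus $\|E\|_F^2\le aD/\lambda$.

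**Step 3: Finish part (a).** Put
$$M=\gamma I+J/c,\qquad \tilde X=[\,X/\sqrt c,\ \sqrt\gamma I\,],\qquad \tilde Z=[\,Z/\sqrt c,\ \sqrt\gamma I\,].$$
We have $M=\tilde X\tilde X^\top=\tilde Z\tilde X^\top+EX^\top/c$. Multiplying on the right by $M^{-1}X$ gives
$$X=\tilde Z\,(\tilde X^\top M^{-1}X)+E\,(X^\top M^{-1}X/c).$$
Since $\tilde Z\tilde Z^\top\preceq\mathcal I$, we have $\|\mathcal I^{-1/2}\tilde Z\|_{\rm op}\le1$. Moreover,
$$\|\tilde X^\top M^{-1}X\|_F^2=\operatorname{tr}(X^\top M^{-1}X)=G_*,\qquad \|X^\top M^{-1}X/c\|_{\rm op}=\omega.$$
The triangle inequality and Step 1 give
$$\sqrt{G(S)}=\|\mathcal I^{-1/2}X\|_F\le\sqrt{G_*}+\omega\,\Gamma^{-1/2}\|E\|_F.$$
With Step 2, this proves (a).

**Step 4: Part (b).** For a symmetric matrix $0\preceq T\preceq I$, let $S_T$ contain $\lceil1/c\rceil$ copies of $x-Tx$ for each $x\in\mathcal V$. These vectors have norm at most $L$. Spreading each $x$ evenly over its own copies gives
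$$k-U_c(S_T)\le\sum_xf(\|Tx\|).\tag{13}$$
If $P$ is an orthogonal projection, the matrix $A$ of $S_P$ vanishes on the range of $P$. Therefore
$$G(S_P)\ge\operatorname{tr}(PJ)/\gamma,\qquad k-U_c(S_P)\le\lambda\operatorname{tr}(PJ).\tag{14}$$
Let $v_0$ attain $D_0$, and take $P=v_0v_0^\top$. By (13), its deficit is at most $D_0$. By (14), its uncertainty is at least $\sigma_d/\gamma$.

**Step 5: Upper bound in (c).** For $\alpha\le1$ we have $a\le1/(1-e^{-1})<2$. Part (a) gives both $G\le2G_*+4D/(\lambda\Gamma)$ and $G\le\operatorname{tr}J/\Gamma$. Hence $G\le4H(D)$.

**Step 6: Lower bound in (c).** Since $1/c$ is an integer, the choice $T=0$ has $A=J/c$, zero deficit, and uncertainty $G_*$. Let $R=\min\{D/\lambda,\operatorname{tr}J\}$. We will find a set with deficit at most $D$ and uncertainty at least $R/(4\Gamma)$. This suffices because $\max\{G_*,R/(4\Gamma)\}\ge H(D)/5$.

*Case 1: $D<D_0$.* Put $\theta=D/D_0$ and $T=\theta v_0v_0^\top$. The inequality $e^y\le1+2y$ on $[0,1]$ shows that $tf'(t)\ge f(t)$ when $\lambda t^2\le1$. Thus $f(t)/t$ is nondecreasing on $(0,L]$, and $f(\theta t)\le\theta f(t)$ for $|t|\le L$. By (13), the deficit of $S_T$ is at most $\theta D_0=D$.

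Let $\mu=v_0^\top Jv_0\ge D_0/\lambda$. Cauchy–Schwarz gives $x^\top\mathcal I^{-1}x\ge\langle v_0,x\rangle^2/(v_0^\top\mathcal Iv_0)$. Summing over $x$,
$$G(S_T)\ge\frac{\mu}{\gamma+(1-\theta)^2\mu/c}\ge\frac{D_0/\lambda}{\gamma+(1-\theta)^2D_0/(\lambda c)}\ge\frac{D_0}{4\lambda\Gamma}\ge\frac R{4\Gamma}.$$
The third inequality uses $(1-\theta)^2D_0=(1+\sqrt\theta)^2(\sqrt{D_0}-\sqrt D)^2$.

*Case 2: $D\ge D_0$ and $R<\sigma_d$.* Here $\Gamma=\gamma$, and the set from part (b) works.

*Case 3: $D\ge D_0$ and $R\ge\sigma_d$.* Again $\Gamma=\gamma$. By (14), it suffices to find a projection with $R/2\le\operatorname{tr}(PJ)\le R$.

If $R\le\sigma_1$, some unit vector $v$ has $v^\top Jv=R$, and we take $P=vv^\top$. Otherwise, let $j\ge1$ be maximal with $\sum_{i\le j}\sigma_i\le R$, and project onto the top $j$ eigenvectors. If $j=d$, this sum equals $R$. If $j<d$, then $R<\sum_{i\le j+1}\sigma_i\le2\sum_{i\le j}\sigma_i$. ∎

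### A.6 Proof of Corollary 2

Write $\sigma=kL^2/d$. By (7), $f(t)\ge\lambda t^2/a$ for $|t|\le L$. Hence $D_0\ge\lambda\sigma/a=(1-e^{-\alpha})k/d$.

Any $n$ vectors of norm at most $L$ give $\operatorname{tr}\mathcal I\le\gamma d+nL^2$. Since $\operatorname{tr}\mathcal I^{-1}\ge d^2/\operatorname{tr}\mathcal I$ and $\sigma/c=nL^2/d$,
$$\mathrm{OPT}_n\ge\frac{\sigma d}{\gamma+\sigma/c}=G_*=cd\,\omega.$$
For $D=\varepsilon^2D_0$, the definition of $\Gamma$ gives $D/(\lambda\Gamma(D))\le c\,\varepsilon^2/(1-\varepsilon)^2$. Also $\omega^2c\le G_*/d$. Theorem 3(a) therefore yields
$$\sqrt{G(S)}\le\sqrt{G_*}\Big(1+\frac\varepsilon{1-\varepsilon}\sqrt{\frac ad}\Big),$$
which proves the approximation guarantee.

If $k$ divides $n$, then $n/k$ copies of $\mathcal V$ attain $G_*$. Thus $\mathrm{OPT}_n=G_*\le kd/n$. The set from Theorem 3(b) has size $n$, deficit at most $D_0$, and uncertainty at least $\sigma/\gamma=k\kappa/d$. Its ratio to $\mathrm{OPT}_n$ is at least $n\kappa/d^2$. ∎
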